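# Global Consensus of Linear Agents from the Signs of Relative Outputs: An Exact Condition under Relative-State Constraints or Uncertainties

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when identical linear agents can reach global consensus although each component of their relative measurements is distorted by an unknown sector-bounded or sign-preserving channel. Unless the agents are already asymptotically stable, a distributed controller exists if and only if they are stabilizable, they are detectable from the components that no admissible channel erases, and the fixed directed graph is rooted. The width of the sectors is irrelevant, and saturations and exponentially unstable agents are covered. The controller uses a common clock, the agent model and unconstrained inputs. It exchanges no messages and reads one bit per agent per sample. Given a bound on the number of agents, it samples periodically and converges exponentially, with a residual error proportional to a known bound on dead zones and disturbances. Without dead zones and disturbances, the bound on the number of agents can be dropped if the sampling rate may grow. For agents with no exponentially unstable mode, asymptotic consensus needs neither this bound nor fast sampling.

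## I. Introduction

Consensus is a basic task for multi-agent systems (MASs), underlying formation control, sensor fusion and oscillator synchronization [1]. It is usually achieved by feeding back the differences between neighboring agents. In practice these differences come from sensors and links that saturate, quantize or have uncertain gains. It is therefore important to know how much distortion a MAS can tolerate.

Nguyen, Narikiyo and Kawanishi [2] posed this question for stabilizable linear agents with no exponentially unstable mode, on a connected undirected graph. In their model each component of each relative state passes through a sector-bounded nonlinearity. They obtained a constant gain from a sufficient LMI condition involving the sectors and two Laplacian eigenvalues. Earlier, a local result for a special agent class was given in [3]. More recently, [4] derived sufficient conditions for heterogeneous agents with a dissipativity property and couplings in a positive sector. None of these works decides when the problem is solvable.

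Another direction uses only the signs of relative measurements. Results of this kind are available for single integrators [5], [6], for passive agents [7], and for double integrators with velocity feedback [8].

General linear agents have been treated with finitely many bits when the transmitted signal can be designed. In [9] each agent encodes its own output and input, and the initial states have a known bound. The one-bit scheme of [10] uses each agent's own state, a known noise distribution and a bound on the initial states. It converges in mean square at rate $O(1/t)$.

For a single plant, observability from signs was characterized in [11], and global stabilization from saturated outputs was achieved in [12], [13]. These methods use knowledge of the plant input. In a MAS, a relative state is also driven by a neighbor's input, which is unknown.

This paper makes three contributions. The first is a *necessary and sufficient condition* for the problem of [2], extended to *relative outputs*, *directed graphs* and *arbitrary agent spectra* (Theorem 2). It also identifies the achievable convergence rates. The second is a *one-bit controller* that attains this condition, given a bound on the network size (Theorem 1). The third removes that bound by letting the sampling rate grow, and shows that *arbitrarily slow* one-bit sampling suffices for asymptotic consensus exactly under the spectral assumption of [2] (Theorem 3). Unlike the controller of [2], ours is dynamic and needs a common clock. Section IV shows that constant gains cannot attain the condition, however narrow the sector.

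Several ingredients are borrowed. Steering between samples is the generalized hold of [14], and a related technique was used for consensus in [15]. Adapting a range follows the zooming idea of [16]. Propagating extreme values is standard in distributed computing, see, e.g., [17], and the counting argument in Theorem 3 is that of data-rate theory [18]. The new ingredient is a rule for withdrawing tentative moves. It keeps the agents' values essentially within their initial interval even when their step sizes are unrelated, so that each agent can zoom on its own.

The notation is as follows. The Euclidean norm is $\|\cdot\|$, the maximum absolute row sum of a matrix is $\|\cdot\|_\infty$, and $\dagger$ denotes the pseudoinverse. The spread of $\theta\in\mathbb R^N$ is $\operatorname{sp}(\theta)=\max_i\theta_i-\min_i\theta_i$.

## II. Problem Description

The MAS has $N\ge2$ agents
$$\dot x_i=Ax_i+Bu_i+w_i,\qquad x_i\in\mathbb R^n. \tag{1}$$
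The measurable disturbances $w_i$ are zero except in Theorem 1. Disagreement is measured by $D(t)=\max_{i,j}\|x_i(t)-x_j(t)\|$.

A fixed directed graph $\mathcal G$ has an edge from $j$ to $i$, written $j\in\mathcal N_i$, when $i$ senses $j$. A *root* is a node from which all nodes are reachable, and $\mathcal G$ is *rooted* if it has a root. A nonempty set $\mathcal S$ of nodes is *closed* if $\mathcal N_i\subseteq\mathcal S$ for all $i\in\mathcal S$. The roots of a rooted graph form a closed set.

Let $C_1,\dots,C_p$ be the rows of an output matrix $C$. Agent $i$ receives only
$$y_{ij,k}(t)=\phi_{ij,k}\big(t,\,C_k(x_j(t)-x_i(t))\big),\qquad j\in\mathcal N_i,\quad k=1,\dots,p. \tag{2}$$
Each channel $\phi_{ij,k}$ is an unknown member of a nonempty family $\mathcal F_k$. As in [2], constraints act on the received signals and not on the true differences.

**Definition 1.** Let $\delta\ge0$. A channel $\phi$ is *$\delta$-sign-preserving* if, for all $t$ and $z$,
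$$\phi(t,z)\ne0\ \Rightarrow\ z\phi(t,z)>0,\qquad |z|>\delta\ \Rightarrow\ \phi(t,z)\neq0 .$$
It is *sign-preserving* if this holds with $\delta=0$. Output $k$ is *reliable* if all members of $\mathcal F_k$ are sign-preserving, and *erasable* if $\mathcal F_k$ contains the zero map.

We assume throughout that every output is reliable or erasable. The reliable rows of $C$ form the matrix $C_\star$, with $C_\star=0$ if there are none.

This covers every instance of [2], where $C=I_n$ and $\mathcal F_k$ consists of the continuous maps with
$$(\phi(z)-\sigma_{k,1}z)(\phi(z)-\sigma_{k,2}z)\le0 .$$
Indeed, output $k$ is erasable if $0\in[\sigma_{k,1},\sigma_{k,2}]$. Otherwise it is reliable, after reversing the sign of the measurement if $\sigma_{k,2}<0$. Saturations, logarithmic quantizers and the sign function are also sign-preserving.

A *distributed controller* assigns to each agent a deterministic causal map from its measurements (2) to its input. The maps may be nonlinear and time-varying, and may depend on $i$ and $\mathcal G$. We require the closed loop of every closed set of agents to have a unique solution on $[0,\infty)$. A *one-bit controller* samples at common instants fixed in advance, and each agent uses one bit of its measurements per instant.

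- **Global robust consensus with rate $\alpha\ge0$:** find a distributed controller such that $e^{\alpha t}D(t)\to0$ for all initial states and all admissible channels.

The problem of [2] corresponds to $\alpha=0$. If $A+\alpha I$ is Hurwitz, then $u=0$ is a solution, so *we assume that $A+\alpha I$ is not Hurwitz*. The relevant conditions are the following.

- **A1:** $(A+\alpha I,B)$ is stabilizable.
- **A2:** $(C_\star,A+\alpha I)$ is detectable.
- **A3:** $\mathcal G$ is rooted.

## III. Consensus Analysis and Design from the Signs of Relative Outputs

### A. Agreement on a Scalar by Comparisons

Fix integers $\bar N\ge N$ and $q\ge1$. Suppose agent $i$ holds a number $\theta_i$, which it cannot read but can change by any chosen amount.

An *upward test* gives each agent a bit $\chi_i$. The test is *$\eta$-accurate* if there is $b\in\mathbb R^N$ with $\operatorname{sp}(b)\le\eta$ such that, for all $i$,
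$$\chi_i=1\ \Rightarrow\ \theta_j+b_j>\theta_i+b_i\ \text{ for some } j\in\mathcal N_i, \tag{3}$$
$$\chi_i=0\ \Rightarrow\ \theta_j\le\theta_i+\eta\ \text{ for all } j\in\mathcal N_i. \tag{4}$$
The vector $b$ may change from test to test. We build three procedures from tests. Their downward versions, like downward tests, are obtained by replacing $\theta$ with $-\theta$.

- **Upward trial with steps $\mu_i>0$.** Each agent adds $\mu_i$ to its value, and then $\bar N$ upward tests are made. Immediately after its first bit $0$, agent $i$ subtracts $\mu_i$ and makes no further move in this trial. We say that it *withdraws*. If all its bits are $1$, it *keeps* the step.
- **Upward sweep with ranges $R_i>0$.** Upward trials are made with $\mu_i=2^{-s}R_i$ for $s=0,\dots,q$, in this order. An agent that keeps the step with $s=0$ raises a private *alarm*.
- **Round.** The agents make $\bar N-1$ upward sweeps and then $\bar N-1$ downward sweeps, all with the same ranges.

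A round has $J=(\bar N-1)(q+1)$ trials in each direction, and $2J\bar N$ tests in total.

**Lemma 1.** Let $\theta$ and $\theta^+$ be the values before and after an upward trial with $\eta$-accurate tests.

(i) For every closed set $\mathcal S$, we have $\max_{\mathcal S}\theta^+\le\max_{\mathcal S}\theta+\eta$.

(ii) If agent $i$ withdraws, then $\theta_j\le\theta_i+\mu_i+\eta$ for all $j\in\mathcal N_i$.

*Proof.* (i) The claim is clear if all agents of $\mathcal S$ withdraw. Otherwise at most $\bar N-1$ of them do, so one of the $\bar N$ tests causes no withdrawal in $\mathcal S$. Let $\vartheta$ be the values at that test, and let $i$ maximize $\vartheta_i+b_i$ over $\mathcal S$. Since $\mathcal S$ is closed, (3) gives $\chi_i=0$. Agent $i$ does not withdraw at this test, so it has withdrawn earlier, and $\vartheta_i=\theta_i$. The remaining moves of the trial only lower values. Hence, for $j\in\mathcal S$,
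$$\theta_j^+\le\vartheta_j\le\vartheta_i+b_i-b_j\le\theta_i+\eta .$$

(ii) At the test that makes $i$ withdraw, its value is $\theta_i+\mu_i$, and the value of $j$ is at least $\theta_j$. Now apply (4). ∎

The bound in (i) does not involve the steps. This is why the agents need not agree on a scale.

**Lemma 2.** Let $d$ and $d^+$ be the spreads before and after a round with $\eta$-accurate tests.

(i) We have $d^+\le d+2J\eta$. Every agent that raises an alarm has $R_i\le d+2J\eta$.

(ii) If $\mathcal G$ is rooted and no alarm is raised, then
$$d^+\le4J\eta+2\bar N2^{-q}\max_iR_i .$$

*Proof.* (i) A completed upward trial lowers no value and, by Lemma 1(i), raises the maximum by at most $\eta$. Downward trials are symmetric. Thus all values before and after all trials lie in one interval of length $d+2J\eta$. An alarm of agent $i$ means that it moved by $R_i$ between two points of this interval.

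(ii) Consider an upward sweep, and let $\bar\theta_j$ be the value of $j\in\mathcal N_i$ at its start. We claim that after trial $s$,
$$\bar\theta_j-\theta_i\le2^{-s}R_i+\eta .$$
If $i$ withdraws in trial $s$, as it does for $s=0$, this follows from Lemma 1(ii), because $\theta_j\ge\bar\theta_j$ throughout the sweep. If $i$ keeps the step, the bound for $s-1$ decreases by $2^{-s}R_i$, which gives the claim. The sweep therefore ends with $\theta_i\ge\bar\theta_j-\eta'$, where $\eta'=\eta+2^{-q}\max_iR_i$.

Let $M$ be the largest initial value of a root. Every agent is reached from a root with this value by a path of length at most $\bar N-1$. After the upward sweeps, all values are therefore at least $M-(\bar N-1)\eta'$. By Lemma 1(i), applied to the set of roots, every root then has value at most $M+J\eta$.

The same path argument shows that the downward sweeps leave all values at most $M+J\eta+(\bar N-1)\eta'$. They lower the minimum by at most $J\eta$. Hence $d^+\le2J\eta+2(\bar N-1)\eta'$, and the result follows from $\bar N-1\le J$. ∎

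### B. Reduction of the Agent Dynamics to Scalars

Let $\mathcal X$ be the real spectral subspace of $A$ for the eigenvalues with real part at least $-\alpha$. Let $\nu\ge1$ be its dimension and $\Pi$ the spectral projection onto it. Under A1, $\mathcal X$ lies in the controllable subspace. Under A2, the pair $(C_\star,A|_{\mathcal X})$ is observable.

**Definition 2.** A *$(Q,\epsilon)$-schedule* consists of a period $T\ge1$, a basis $g_1,\dots,g_\nu$ of $\mathcal X$, reliable outputs $k_1,\dots,k_\nu$ (repetitions allowed), and instants
$$0<t_{1,1}<\dots<t_{1,Q}<t_{2,1}<\dots<t_{\nu,Q}<T$$
such that, for all $l$ and $s$,
$$|C_{k_l}e^{At_{l,s}}g_l-1|+\sum_{m\ne l}|C_{k_l}e^{At_{l,s}}g_m|\le\epsilon. \tag{5}$$
Its *grid* consists of these instants together with $0$ and $T$. Its *drift* is $\|H\|_\infty$, where $H$ is the matrix of $e^{AT}|_{\mathcal X}$ in the basis $(g_l)$.

**Lemma 3.** Let A2 hold.

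(i) There is $a\ge1$ such that, for all $Q\geq1$ and $\epsilon>0$, some $(Q,\epsilon)$-schedule has $T=1$ and drift at most $a$.

(ii) Suppose $\alpha=0$ and $A$ has no eigenvalue with positive real part. There is $a\ge1$ such that, for all $Q\geq1$ and $\epsilon,h>0$, some $(Q,\epsilon)$-schedule has drift at most $a$ and grid points at least $h$ apart.

*Proof.* All maps are restricted to $\mathcal X$.

(i) We choose $0=\tau_0<\tau_1<\dots<\tau_\nu<1$ and reliable outputs $k_l$ so that the functionals $C_{k_l}e^{A\tau_l}$, $l=1,\dots,\nu$, are independent. Given the first $l-1$ of them, take $v\ne0$ in their common kernel. By observability and analyticity, $C_\star e^{At}v$ does not vanish identically on $(\tau_{l-1},1)$, and this provides $\tau_l$ and $k_l$.

Let $(g_l)$ be the dual basis. By continuity, (5) holds when the $t_{l,s}$ are close enough to $\tau_l$. The matrix $H$ does not depend on $Q$ or $\epsilon$.

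(ii) Write $A=A_{\rm d}+A_{\rm n}$ for the commuting semisimple and nilpotent parts. The spectrum of $A_{\rm d}$ is imaginary. The real Jordan form gives $\mathcal X=\mathcal X_0\oplus\mathcal X_1\oplus\cdots$ with
$$\mathcal X_0=\ker A_{\rm n},\qquad A_{\rm d}\mathcal X_j\subseteq\mathcal X_j,\qquad A_{\rm n}\mathcal X_{j+1}\subseteq\mathcal X_{j}.$$
Let $\Delta_T$ multiply $\mathcal X_j$ by $T^{-j}$. Then
$$e^{At}\Delta_T=\Delta_T\,e^{A_{\rm d}t}e^{A_{\rm n}t/T}. \tag{6}$$
As $T\to\infty$, $\Delta_T$ tends to a projection $\Delta_\infty$ onto $\mathcal X_0$. This projection fixes every complex eigenvector of $A$, so $(C_\star\Delta_\infty,A)$ is observable by the Hautus test. Apply the construction in (i) to this pair. It gives $\tau_l$, $k_l$ and a basis $(\hat g_l)$ dual to the functionals $C_{k_l}\Delta_\infty e^{A\tau_l}$.

Put $g_l=\Delta_T\hat g_l$. By (6), $H$ is the matrix of $e^{A_{\rm d}T}e^{A_{\rm n}}$ in the basis $(\hat g_l)$. The drift is therefore bounded uniformly in $T$.

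The function $e^{A_{\rm d}t}$ is a trigonometric polynomial, hence almost periodic. So for each $\zeta>0$ there is $\ell$ such that every interval of length $\ell$ contains a $t$ with $\|e^{A_{\rm d}t}-I\|\le\zeta$. Choose $t_{l,s}$ in the interval of length $\ell$ starting at $T\tau_l+(s-1)(\ell+h)$, with
$$\|e^{A_{\rm d}(t_{l,s}-\tau_l)}-I\|\le\zeta .$$
For large $T$ the grid is correctly ordered and its points are at least $h$ apart. Moreover, $t_{l,s}/T\to\tau_l$, so (6) gives
$$C_{k_l}e^{At_{l,s}}g_m=C_{k_l}\Delta_\infty e^{A\tau_l}\hat g_m+O(\zeta)+o(1)\qquad(T\to\infty).$$
Taking first $\zeta$ small and then $T$ large yields (5). ∎

Fix a schedule. At the start of period $r=0,1,\dots$, define the values $\theta_{i,l}$ by
$$\Pi x_i(rT)=\sum_l\theta_{i,l}g_l .$$
Under A1, agent $i$ can change these values without knowing them. Let $t<t'$ be consecutive grid points and $v=\sum_lv_lg_l$. With $W(h)=\int_0^he^{As}BB^Te^{A^Ts}ds$, apply
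$$u_i(rT+\tau)=B^Te^{A^T(t'-\tau)}W(t'-t)^\dagger e^{At'}v,\qquad\tau\in[t,t'). \tag{7}$$
The range of $W(t'-t)$ is the controllable subspace, so (7) adds exactly $e^{At'}v$ to $x_i(rT+t')$. We record this by adding $v_l$ to $\theta_{i,l}$. With the current values, every grid point $t$ then satisfies
$$x_i(rT+t)=e^{At}\sum_l\theta_{i,l}g_l+\xi_i(t), \tag{8}$$
where
$$\xi_i(t)=e^{At}(I-\Pi)x_i(rT)+\int_0^te^{A(t-\tau)}w_i(rT+\tau)\,d\tau .$$

### C. Distributed Robust Controller Synthesis

Choose $\beta_0>\alpha$ such that all eigenvalues of $A$ on $\ker\Pi$ have real part below $-\beta_0$, and put $\gamma=e^{-\beta_0}$. Take $a$ from an applicable part of Lemma 3, and set
$$\Lambda=(3a/\gamma)^{2\bar N},\qquad q=\lceil\log_2(6a\bar N\Lambda/\gamma)\rceil,\qquad Q=2J\bar N,\qquad\epsilon=\frac{\gamma}{60aJ}, \tag{9}$$
where $J=(\bar N-1)(q+1)$. Take a $(Q,\epsilon)$-schedule from the same part of Lemma 3. These choices are not circular, because $a$ does not depend on $Q$ or $\epsilon$.

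Given $\rho>0$ and $\delta\ge0$, every agent starts with $R_i(0)=\max\{\rho,\delta\}$ and acts as follows in period $r$.

1. For $l=1,\dots,\nu$, it performs a round on $\theta_{i,l}$ with range $R_i(r)$. The tests take place at $rT+t_{l,1},\dots,rT+t_{l,Q}$. In an upward test, $\chi_i=1$ exactly when $y_{ij,k_l}>0$ for some $j\in\mathcal N_i$. A downward test uses $y_{ij,k_l}<0$.
2. It executes the sum of all moves due between two consecutive grid points by (7).
3. At the end of the period it sets
$$R_i(r+1)=\begin{cases}\Lambda R_i(r)&\text{if it raised an alarm in period } r,\\ \max\{\gamma R_i(r),\delta\}&\text{otherwise.}\end{cases} \tag{10}$$

This is a one-bit controller, and it is the same for all agents. The closed loop has a unique solution, since each input is determined on a grid interval by the bits already read.

**Theorem 1.** Let A1 and A2 hold and let $\bar N\ge2$. There are $\beta>\alpha$ and $c>0$, depending only on $A,B,C_\star,\beta_0,\bar N$, the parameters (9) and the schedule, with the following property. Suppose that $\mathcal G$ is rooted, $N\le\bar N$, the channels on the rows of $C_\star$ are $\delta$-sign-preserving, and $\|w_i(t)\|\le\delta$. Then, for all initial states and all $t\ge0$, the controller above gives
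$$D(t)+\max_i\|u_i(t)\|\le c\,e^{-\beta t}\,\frac{(\rho+D(0))^2}{\rho}+c\,\delta. \tag{11}$$

*Proof.* All constants below have the dependence stated in the theorem, and $c$ may change from line to line. Let $d_r=\max_l\operatorname{sp}(\theta_{\cdot,l})$ at the start of period $r$, and let $d_r^+$ be the same quantity after its last round. Put $\omega_r=\gamma^rD(0)+\delta$.

*Step 1: accuracy of the tests.* The inputs (7) do not affect $(I-\Pi)x_i$ at grid points. Also, $\|e^{At}(I-\Pi)\|\le ce^{-\beta_0t}$ and $T\ge1$. Variation of constants therefore gives $\|\xi_i(t)-\xi_j(t)\|\le c\,\omega_r$ in period $r$.

At $t=t_{l,s}$, write $p_m=C_{k_l}e^{At}g_m$. By (5), $p_l\ge1/2$. By (8),
$$C_{k_l}x_i=p_l(\theta_{i,l}+b_i),\qquad b_i=\frac1{p_l}\Big(\sum_{m\ne l}p_m\theta_{i,m}+C_{k_l}\xi_i(t)\Big).$$
If the coordinates $m\neq l$ have spread at most $\bar d$, then $\operatorname{sp}(b)\le2\epsilon\bar d+c\,\omega_r$.

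Consider an upward test. If $\chi_i=1$, Definition 1 gives $C_{k_l}(x_j-x_i)>0$ for some neighbor $j$, which is (3). If $\chi_i=0$, then $C_{k_l}(x_j-x_i)\le\delta$ for all neighbors, so $\theta_{j,l}-\theta_{i,l}\le\operatorname{sp}(b)+2\delta$. Downward tests are symmetric. Hence the tests of round $l$ are $(2\epsilon\bar d+c_1\omega_r)$-accurate for a constant $c_1\ge1$.

Applying $\Pi$ to (8) at $t=T$, and enlarging $c_1$ if necessary, we also obtain
$$d_{r+1}\le a\,d_r^++c_1\delta. \tag{12}$$

*Step 2: one period.* Put $c_2=c_1/\epsilon$ and
$$V_r=\max\Big\{d_r,\ \Lambda^{-1}\max_iR_i(r),\ c_2\omega_r\Big\},\qquad\eta=5\epsilon V_r .$$
Suppose that all coordinates have spread at most $2V_r$ when round $l$ begins, which is true for $l=1$. The round changes only coordinate $l$, so its tests are $\eta$-accurate by Step 1. Coordinate $l$ was not changed earlier in the period. By Lemma 2(i), its spread after the round is at most $d_r+2J\eta\le2V_r$.

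By induction on $l$, all tests of the period are $\eta$-accurate and $d_r^+\le2V_r$. Lemma 2(i) also shows that an agent with an alarm has $R_i(r)\le2V_r$. The other agents do not increase their ranges, because $R_i(r)\ge\delta$. Since $c_1\delta\le\epsilon V_r\le\gamma V_r/3$, relations (10) and (12) give, in every period,
$$V_{r+1}\le3aV_r. \tag{13}$$

If no alarm is raised, Lemma 2(ii) and (9) give
$$d_r^+\le\big(20J\epsilon+2\bar N2^{-q}\Lambda\big)V_r\le\frac{2\gamma}{3a}V_r .$$
Then $d_{r+1}\le\gamma V_r$ by (12). Together with (10) and $\delta/\Lambda\le c_2\omega_{r+1}$, this yields
$$V_{r+1}\le\max\{\gamma V_r,\ c_2\omega_{r+1}\}. \tag{14}$$

*Step 3: a Lyapunov function.* Define
$$G_r=\Big(\prod_{i=1}^NR_i(r)\Big)^{1/N},\qquad U_r=\frac{V_r^2}{G_r}.$$
If some agent raises an alarm in period $r$, then $G_{r+1}\ge\gamma\Lambda^{1/\bar N}G_r=9a^2G_r/\gamma$. So (13) gives $U_{r+1}\le\gamma U_r$. Otherwise (14) applies, and $G_{r+1}\ge\gamma G_r$. In both cases,
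$$U_{r+1}\le\max\{\gamma U_r,\ c_2^2\,\omega_{r+1}^2/G_{r+1}\}. \tag{15}$$

Let $E_r=\gamma^r(\rho+D(0))^2/\rho+\delta$. From $G_r\ge\max\{\gamma^r\rho,\delta\}$ we get $\omega_r^2/G_r\le2E_r$. From $V_0\le c(D(0)+\rho+\delta)$ we get $U_0\le cE_0$. Since $\gamma E_r\le E_{r+1}$, induction in (15) shows that $U_r\le cE_r$ for all $r$. As $G_r\le\Lambda V_r$, it follows that
$$V_r\le\Lambda U_r\le cE_r .$$

Finally, $D(rT)\le c(d_r+\omega_r)\le cV_r$. During period $r$, (7) gives $\|u_i\|\le cR_i(r)\le cV_r$. By variation of constants, $D(t)\le cV_r$ throughout the period. This proves (11) with $\beta=\beta_0/T$. We have $\beta>\alpha$, because either $T=1$ or $\alpha=0$. ∎

*Remark 1.* Theorem 1 covers bounded sensor noise. Suppose a sign-preserving channel satisfies $|\phi(t,z)|>2\bar n$ for $|z|>\delta$, and noise of magnitude at most $\bar n$ is added to it. Replacing all readings of magnitude at most $\bar n$ by zero produces a $\delta$-sign-preserving channel.

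*Remark 2.* For a fixed agent model and rate, (9) gives $\nu Q=O(\bar N^3)$ samples per period. The constant $c$ has not been optimized, and the inputs and transients can be large. The right side of (11) does not vanish with $D(0)$, so (11) does not assert Lyapunov stability.

### D. Necessary and Sufficient Condition

We can now state the main result.

**Theorem 2.** Let $\alpha\ge0$, let $A+\alpha I$ not be Hurwitz, and let every output be reliable or erasable. The following statements are equivalent.

(i) Some distributed controller achieves global robust consensus with rate $\alpha$.

(ii) Some periodically sampled one-bit controller, the same for all agents, achieves it.

(iii) A1, A2 and A3 hold.

*Proof.* Theorem 1 with $\delta=0$ shows that (iii) implies (ii), and (ii) clearly implies (i). Assume (i).

If A1 fails, there is $v\ne0$ with $v^*A=\lambda v^*$, $v^*B=0$ and $\operatorname{Re}\lambda\ge-\alpha$. Then $v^*(x_1-x_2)(t)=e^{\lambda t}v^*(x_1-x_2)(0)$ for all inputs, which contradicts (i).

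If A2 fails, there is a real $v$ with $C_\star e^{At}v\equiv0$ and $e^{\alpha t}e^{At}v\not\to0$. Choose the zero channel for all erasable outputs. Adding $e^{At}v$ to $x_1$ changes no measurement, so it turns one closed-loop solution into another. These solutions cannot both satisfy $e^{\alpha t}D(t)\to0$.

If A3 fails, $\mathcal G$ has two strongly connected components $\mathcal S_1,\mathcal S_2$ without incoming edges. Both are closed. Take $v$ with $e^{\alpha t}e^{At}v\not\to0$, and add it to the initial states in $\mathcal S_1$. The trajectories in $\mathcal S_1$ shift by $e^{At}v$, while those in $\mathcal S_2$ are unchanged. Again the two solutions cannot both satisfy $e^{\alpha t}D(t)\to0$. ∎

*Remark 3.* Under the assumptions of [2], A1 and A3 hold with $\alpha=0$. The problem posed there is thus solvable exactly when $A$ is detectable from the coordinates $k$ with $0\notin[\sigma_{k,1},\sigma_{k,2}]$. In particular, it is always solvable when all $\sigma_{k,1}>0$. Conditions A1 and A2 persist when $\alpha$ is increased slightly, so asymptotic solvability implies exponential solvability.

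### E. Unknown Network Size and Slow Sampling

Call a controller *universal with rate $\alpha$* if it is the same for all agents and gives $e^{\alpha t}D(t)\to0$ for every $N$, every rooted graph, all initial states and all sign-preserving channels on the rows of $C_\star$.

**Theorem 3.** Let A1 and A2 hold.

(i) There is a universal one-bit controller with rate $\alpha$. Its sampling instants have no finite accumulation point, but their spacing may tend to zero.

(ii) Let $\alpha=0$. Universal one-bit controllers with sampling instants at least $h$ apart exist for every $h>0$ if and only if $A$ has no eigenvalue with positive real part.

*Proof.* We prove (i) and the "if" part of (ii) together, using the schedules of Lemma 3(i) and Lemma 3(ii), respectively. For $s\ge2$, let $\Gamma_s$ and $\beta_s>\alpha$ be the constants $c$ and $\beta$ of Theorem 1 for $\bar N=s$. Choose a positive multiple $L_s$ of the corresponding period such that
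$$2\Gamma_{s+1}e^{-(\beta_s-\alpha)L_s}\le e^{-3^s}. \tag{16}$$
Put $t_2=0$ and $t_{s+1}=t_s+L_s$. On $[t_s,t_{s+1})$, restart the controller of Theorem 1 with
$$\bar N=s,\qquad\delta=0,\qquad\rho=\rho_s=\frac{e^{-\alpha t_s}}{s\,\Gamma_s}.$$
None of these choices involves the network.

Let $m_s=1+D(t_s)/\rho_s$, which is finite for all $s$. For $s\ge N$ and $t\in[t_s,t_{s+1}]$, estimate (11) gives
$$e^{\alpha t}D(t)\le\frac{m_s^2}{s}\,e^{-(\beta_s-\alpha)(t-t_s)}. \tag{17}$$
At $t=t_{s+1}$, (16) and (17) yield
$$m_{s+1}\le1+e^{-3^s}m_s^2\le2m_s^2 .$$
Hence $2m_s\le(2m_N)^{2^{s-N}}$. It follows that $e^{-3^s}m_s^2\to0$, and so $m_s\to1$. Now (17) gives $e^{\alpha t}D(t)\to0$.

For the "only if" part, suppose that the spectral subspace $\mathcal X_+$ of the eigenvalues with positive real part is nontrivial. Let $\Pi_+$ be its spectral projection and $\lambda_+=\operatorname{tr}(A|_{\mathcal X_+})>0$. Take $N=2$, $x_1(0)=0$ and $x_2(0)=v\in\mathcal X_+$.

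Up to time $t$ there are at most $4^{t/h+1}$ bit histories. For each of them, $\Pi_+(x_2-x_1)(t)$ equals $e^{At}v$ plus a vector independent of $v$. The set of $v$ with $D(t)\le1$ therefore has outer measure at most $c\,4^{t/h}e^{-\lambda_+t}$ in $\mathcal X_+$. If $h>(\ln4)/\lambda_+$, this bound tends to zero. For each integer $t_0$, the set of $v$ with $D(t)\le1$ for all $t\ge t_0$ is then null. Consensus thus fails for almost every $v$. ∎

## IV. Examples

### A. Agents for Which Every Constant Gain Fails

Fix any $0<\sigma_1<\sigma_2$ and put $\kappa=\sigma_2/\sigma_1$. Write the double integrator $\ddot z=u$ in the coordinates $x=(z-\dot z,\ z-\kappa\dot z)^T$, so that
$$A=\frac1{\kappa-1}\begin{bmatrix}1&-1\\1&-1\end{bmatrix},\qquad B=-\begin{bmatrix}1\\\kappa\end{bmatrix},\qquad C=I_2 .$$
Let both sectors be $[\sigma_1,\sigma_2]$, and let $\mathcal G$ be undirected and connected. The standing assumptions of [2] hold.

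Apply the constant-gain controller of [2] with any $K=[K_1,K_2]$, and let the two channels on every edge be linear with slopes $d_1,d_2$. For a positive Laplacian eigenvalue $\lambda$, consensus requires $A+\lambda BK\operatorname{diag}(d_1,d_2)$ to be Hurwitz. Its characteristic polynomial is
$$s^2+\lambda(K_1d_1+\kappa K_2d_2)s-\lambda(K_1d_1+K_2d_2).$$
The slopes $(\sigma_1,\sigma_1)$ require $K_1\sigma_1+K_2\sigma_2>0$, whereas the slopes $(\sigma_1,\sigma_2)$ require $K_1\sigma_1+K_2\sigma_2<0$. So no gain $K$ is robust, and no refinement of the LMI test can solve this instance. Theorem 2 solves it with any prescribed rate.

### B. Saturated Integrators and Oscillators

The simulations in [2] include integrators and harmonic oscillators with saturated relative states. Every global sector containing a saturation also contains the zero map. By Theorem 2, no argument based on the sector alone can prove global consensus in these examples. Saturations are sign-preserving, however, so Theorem 1 gives global exponential consensus for both, at any saturation levels.

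For the oscillator, with $\alpha=0$, the schedule is explicit. Here
$$A=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad C_1e^{At}=[\cos t,\ \sin t].$$
Take the standard basis, $k_1=k_2=1$, and
$$t_{1,s}=2\pi s,\qquad t_{2,s}=2\pi(Q+s)+\frac\pi2,\qquad T=2\pi(2Q+1).$$
The left side of (5) vanishes and the drift is $1$. The oscillators therefore synchronize on every rooted graph with $N\le\bar N$. Each reads at most one bit of relative position per oscillation and uses no velocity measurement.

## V. Conclusion

Global consensus of identical linear agents under sector-bounded or sign-preserving distortion of their relative measurements has been characterized exactly. First, for agents that are not already stable, solvability depends only on stabilizability, detectability from the reliable outputs and the existence of a root. Second, with a common clock and unconstrained inputs, one bit per agent per sample attains every achievable convergence rate, including in cases where all constant gains fail. Third, the absence of exponentially unstable modes is not needed for solvability, and it is exactly what permits arbitrarily slow one-bit sampling. Bounded inputs and unsynchronized clocks are not covered and remain for future work.
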